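# How Much Resolution do CNNs Need? Emergent Stride under Small Filters and Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the parameter norm that a deep ReLU CNN with small filters needs to solve a task on large images. For $3\times3$ filters, depth $L$ and any stationary ergodic task, the least squared norm that achieves risk $D$ is
$$\frac L9+\Theta\big(\sqrt{IL}\big),$$
whenever the rate–distortion function $I=I(D)$ of the task is positive. The implied constants are absolute. In dimension $d$, the second term has order $L^{d/(d+2)}$. We show that every network of nearly minimal norm has a bottleneck: almost all of its filters are close, up to a sign pattern, to rank-one box filters, and its pre-activations concentrate on one channel and a narrow band of frequencies. This requires no pooling, no constant inputs and no stability assumption. The band corresponds to a critical stride, of order $(L/I)^{1/4}$ for images. Finer strides retain what is needed to compute the output, and coarser strides cannot be imposed at near-minimal norm.

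## 1. Introduction

Convolutional Neural Networks (CNNs) differ from fully-connected networks in two ways: their weights are shared across positions, and their filters are small. The bias that weight decay induces in such a model is described by the representation cost, the least squared parameter norm that solves a given task.

For linear CNNs this cost is fairly well understood. Full-size filters lead to sparsity in the Fourier domain (Gunasekar et al., 2018). Restricted filter sizes were studied by Dai et al. (2021) and Jagadeesan et al. (2022), and Yun et al. (2021) found a preference for low-pass or high-pass solutions with filters of size two. For nonlinear fully-connected networks, large depth leads to low-rank weights (Timor et al., 2023) and to a low-dimensional bottleneck (Jacot, 2023a,b).

Wen and Jacot (2024) carried the bottleneck picture over to nonlinear CNNs. They bound the cost per layer by a weighted count of frequencies, in which pooling makes low frequencies cheaper, and they use this to motivate down-sampling. Their analysis assumes filters as large as the image and cyclic boundaries. Their structure theorems apply when the norm matches a Jacobian rank at a constant input, and the one on activations also needs a bound on the tangent kernel. They leave open what locality does, and how the stride should be chosen in advance.

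Stacks of small filters are known to behave diffusively at initialization (Luo et al., 2016; Xiao et al., 2018). In trained $3\times3$ filters, Frija-Altarac and Toews (2025) observe that the averaging and gradient components dominate. To our knowledge, no such behavior has been derived from weight decay in a nonlinear network.

### 1.1. Bottleneck Structure with Small Filters

We study ReLU CNNs with filters of side $2k+1$, any number of channels and ordinary weight decay, on $d$-dimensional signals much larger than the receptive field. In this regime the cost is governed by an information rate rather than a rank.

- With $\kappa=(2k+1)^d$, the cost of reaching risk $D$ satisfies
$$\kappa R(D,L)=L+\Theta\Big((k^2L)^{\frac d{d+2}}\,I(D)^{\frac2{d+2}}\Big).$$
For $d\ge2$ the constants depend only on $d$ (Theorem 3.1).
- The lower bound is a non-asymptotic limit on the information that a CNN of given norm can transmit (Theorem 3.2). It is attained by networks that store information in compactly supported bumps, which the ReLU keeps apart.
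- Every network of small norm that beats the constant predictor has a bottleneck in both its weights and its pre-activations (Theorem 4.1).
- The bottleneck has a critical stride $s_*=(k^2L/I)^{1/(d+2)}$ (Theorem 5.1).

All proofs are in the appendices.

## 2. Preliminaries

We write $B_r=\{p\in\mathbb Z^d:|p|_\infty\le r\}$ and $Q_n=\{0,\dots,n-1\}^d$. Distances between pixels are in the sup norm. The variance of a vector is summed over its coordinates. The symbol $C_d$ denotes constants that depend only on $d$.

### 2.1. Small Filters in the Fourier Domain

Fix $k\ge1$ and let $\kappa=|B_k|$. A filter $w$ is a family of real matrices $(w(p))_{p\in B_k}$. We set
$$(w\circledast x)(q)=\sum_pw(p)x(q+p),\qquad \hat w(\xi)=\sum_pw(p)e^{ip\cdot\xi},\qquad \|w\|^2=\sum_p\|w(p)\|_F^2 .$$
The box filter $P$ averages one channel over $B_k$. Its squared norm is $1/\kappa$.

Let $\langle\xi\rangle$ be the sup-norm distance from $\xi$ to $\pi\mathbb Z^d$, and put
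$$\psi(\xi)=\tfrac18\min\{1,k^2\langle\xi\rangle^2\}.$$

**Lemma 2.1.** *Every filter satisfies $\|\hat w(\xi)\|_F^2\le(1-\psi(\xi))\,\kappa\|w\|^2$ for all $\xi$.*

Locality therefore acts like a built-in pooling. A small real filter can reach the gain $\sqrt\kappa\|w\|$ only at the frequencies $\omega\in\{0,\pi\}^d$. These are the constant frequency and the checkerboard frequencies, with sign patterns $\chi_\omega(p)=e^{ip\cdot\omega}\in\{\pm1\}$.

### 2.2. Network Parameterization

A network of depth $L$, with arbitrary finite widths, is given by
$$\alpha_0=x,\qquad\tilde\alpha_\ell=w_\ell\circledast\alpha_{\ell-1}+b_\ell,\qquad\alpha_\ell=\sigma(\tilde\alpha_\ell),\qquad f_\theta(x)=\tilde\alpha_L,$$
where $\sigma$ is the ReLU. Its squared norm and its **excess** are
$$\|\theta\|^2=\sum_\ell\big(\|w_\ell\|^2+|b_\ell|^2\big),\qquad E(\theta)=\kappa\|\theta\|^2-L .$$
With $a_\ell=\sqrt\kappa\|w_\ell\|$, the inequality $t\le e^{t-1}$ gives
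$$\prod_\ell a_\ell^2\le e^{E(\theta)}.\tag{1}$$

Some results also allow **pooling**. Then $\tilde\alpha_\ell=m_\ell*(w_\ell\circledast\alpha_{\ell-1}+b_\ell)$, where the $m_\ell$ are real, absolutely summable scalar filters with $|\hat m_\ell|\le1$. There is no pooling unless we say so.

### 2.3. Representation Cost

A **task** is a jointly stationary and ergodic pair $(X,Y)$ of square-integrable random fields on $\mathbb Z^d$, with values in $\mathbb R^{c_{in}}$ and $\mathbb R^{c_{out}}$. This covers autoencoding, denoising and segmentation. The infinite lattice models images of side much larger than $kL$, on which padding affects a negligible share of the pixels. The risk and the representation cost are
$$\mathcal L(\theta)=\mathbb E|f_\theta(X)(0)-Y(0)|^2,\qquad R(D,L)=\inf\{\|\theta\|^2:\mathcal L(\theta)\le D\}.$$
The Bayes risk is $D_{\min}=\mathbb E|Y(0)-\mathbb E[Y(0)\mid X]|^2$. The best constant has risk $D_{\max}=\operatorname{Var}Y(0)$.

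A **block code** of side $n$ is a measurable map $g$ from inputs on $Q_n$ to a finite set of outputs on $Q_n$. Its rate is $n^{-d}\log|\operatorname{range}g|$, and its distortion is $n^{-d}\,\mathbb E\|g(X_{Q_n})-Y_{Q_n}\|^2$. The operational **rate–distortion function** (Shannon, 1959) is
$$I(D)=\inf\{\text{rate of }g:\ g\text{ has distortion}<D\}.$$
It is the number of nats per pixel that must be kept about the input, and it does not refer to any network. It is finite, non-increasing and continuous on $(D_{\min},\infty)$ by Lemma E.1. In particular, $I(D)>0$ on this interval forces $D<D_{\max}$. For autoencoding standard Gaussian white noise, $I(D)=\frac12\log\frac1D$ when $0<D<1$.

## 3. Large Depth Representation Cost

The intuition is a trade-off between blur and precision. The cheapest layer that preserves the size of a signal is the box filter, at cost $1/\kappa$. It damps features of width $s$ by a fraction of order $k^2/s^2$. Compensating for this in every layer adds $k^2L/s^2$ to the excess, which favors wide features.

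On the other hand, a representation with one number per $s^d$ pixels must store $Is^d$ nats in each number. Reading them back needs a gain of $e^{Is^d}$, which by (1) adds order $Is^d$ to the excess. The two costs balance at
$$s_*=\Big(\frac{k^2L}{I}\Big)^{\frac1{d+2}},\qquad E_*=\frac{k^2L}{s_*^2}=Is_*^d=(k^2L)^{\frac d{d+2}}I^{\frac2{d+2}} .$$

**Theorem 3.1.** *Fix a task and $D>D_{\min}$ with $I=I(D)>0$. For all sufficiently large $L$,*
$$\tfrac14E_*\ \le\ \kappa R(D,L)-L\ \le\ CE_* .$$
*If $d\ge2$, the constant $C$ depends only on $d$. If $d=1$, it may also depend on $k$, $D$ and the task.*

Wen and Jacot work with an expansion $LR^{(0)}+R^{(1)}+o(1)$. In our setting the leading coefficient is $1/\kappa$ for every task as above, and the correction is unbounded. For $d\ge2$, the correction depends on the task only through $I(D)$, up to a constant factor, however hard the target is to compute.

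### 3.1. Information Capacity

The lower bound holds at every depth.

**Theorem 3.2.** *Let $D_{\min}\le D<D'$ with $I(D')>0$. There is a constant $C_0$, depending only on the task, $D$ and $D'$, such that every network with risk at most $D$, with or without pooling, satisfies*
$$E(\theta)\ \ge\ \min\Big\{\frac L8,\ \Big(\frac{k^2L}4\Big)^{\frac d{d+2}}I(D')^{\frac2{d+2}}\Big\}-C_0 .$$

The proof (Appendix A) turns the network into a block code. By Lemma 2.1, a normalized layer contracts all directions except one channel in a narrow band. Quantizing only those directions, in every layer, is enough to track the output. The only property of the ReLU needed after normalization is that it is 1-Lipschitz, so the high frequencies it creates cause no difficulty.

### 3.2. A Matching Construction

Repeated box filtering would mix neighboring features, and the decoder would have to undo this mixing. A small negative bias prevents it.

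**Lemma 3.3.** *For each $k$ and all small enough $\epsilon>0$, there are $b\in(0,\epsilon]$ and $u:\mathbb Z^d\to[0,1]$, with $u(0)=1$ and support in $B_{C_dk/\sqrt\epsilon}$, such that*
$$u=\sigma\big((1+\epsilon)Pu-b\big).$$

The network built in Appendix B has three parts. The first $O(s_*)$ layers use the randomness of the image itself to select marker pixels about $s_*$ apart. At each marker they place a copy of $u$ whose height encodes the surrounding patch. Almost all the remaining layers apply the one-channel map of Lemma 3.3, under which different bumps never meet. The last $O(s_*)$ layers read the heights and rebuild the patches.

This bottleneck is nonlinear in every layer, whereas the construction of Wen and Jacot keeps its middle layers in the linear range of the ReLU.

## 4. Bottleneck Structure in Weights and Pre-Activations

Box filters and narrow-band signals are forced in every network of small excess. Let $\nu_\ell$ be the power spectrum of the centered field $\tilde\alpha_\ell(X)$, summed over channels and normalized to a probability measure.

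**Theorem 4.1.** *Let $\theta$ be any network, with or without pooling, with $\mathcal L(\theta)\le D<D_{\max}$. Put*
$$E'=E(\theta)+\log\frac{\operatorname{Var}X(0)}{(\sqrt{D_{\max}}-\sqrt D)^2}.$$
*There are real unit vectors $u_\ell,v_\ell$ and frequencies $\omega_\ell\in\{0,\pi\}^d$ such that:*

1. *(Weights)* $\displaystyle\ \kappa\sum_\ell\Big(\big\|w_\ell-\tfrac1\kappa\chi_{\omega_\ell}u_\ell v_\ell^T\big\|^2+|b_\ell|^2\Big)\le65d^2E'$.
2. *(Channels) If $\pi_\ell$ is the share of the variance of $\tilde\alpha_\ell(X)(0)$ orthogonal to $u_\ell$, then $\sum_\ell\pi_\ell\le128d^2E'$.*
3. *(Frequencies)* $\displaystyle\ \sum_\ell\int\psi\,d\nu_\ell\le E'$.

When $E(\theta)=O(E_*)$, the average of each summand over the layers is $O(L^{-2/(d+2)})$. The statement concerns activations on the data distribution. It also applies to minimizers of the regularized objective.

**Corollary 4.2.** *Suppose $I(D)>0$ for some $D>D_{\min}$. Let $\lambda=\kappa\lambda_0/L$ with $0<\lambda_0<D_{\max}-D_{\min}$. If $\theta_L$ minimizes $\mathcal L(\theta)+\lambda\|\theta\|^2$ up to $o(1)$, then $\mathcal L(\theta_L)\to D_{\min}$ and the three sums in Theorem 4.1 are $o(L)$.*

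## 5. Down-sampling and the Critical Stride

The band
$$\mathcal B_s=\{\xi:\langle\xi\rangle\le\pi/(2s)\}$$
fills a fraction $s^{-d}$ of the spectrum. A signal in this band has as many degrees of freedom per channel as one down-sampled with stride $s$. Let $\Pi_s$ be the spectral projection of stationary fields onto $\mathcal B_s$.

**Theorem 5.1.** *Fix a task and $D$ as in Theorem 3.1, and fix $A\ge1$. Let $L$ be large and $s\ge2k$. Let $\theta$ be a network, with or without pooling, with risk at most $D$ and $E(\theta)\le AE_*$.*

1. *On average over the layers, the share of the variance outside $\mathcal B_s$ is at most $8A(s/s_*)^2$.*
2. *If $s\le s_*/(4\sqrt A)$, then $f_\theta(X)$ can be recomputed from the fields $\Pi_s\tilde\alpha_\ell(X)$ of any $\lceil L/2\rceil$ layers, with mean squared error at most $e^{-AE_*}\,\mathbb E|X(0)|^2$.*
3. *If $s\ge(3A)^{1/d}s_*$, then at most $3AE_*=o(L)$ layers have a pooling filter with $\hat m_\ell$ supported in $\mathcal B_s$.*

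Thus $s_*$ is the resolution scale of the bottleneck. For $3\times3$ filters on images, $s_*=(L/I)^{1/4}$. Doubling it takes sixteen times the depth, or a task with one sixteenth of the information per pixel.

## 6. Limitations and Discussion

Our results concern a fixed risk on large images. They neither prove nor refute the conjecture of Wen and Jacot, which concerns exact representation with full-size filters. They also do not show that gradient descent reaches a small excess.

The second term in Theorem 3.1 is determined only up to a constant factor, and the depth from which the theorem holds depends on the task. The upper bound is proved without pooling. It uses a few layers of width $e^{O(E_*)}$ and a precision of $e^{-O(E_*)}$. The lower bounds and Theorem 4.1 hold at every width.

Finally, the reconstruction in Theorem 5.1(2) keeps its own frequencies outside $\mathcal B_s$. We do not claim that deleting those frequencies from a given network preserves its output.

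## 7. Conclusion

Small filters and weight decay are enough to create a frequency bottleneck in deep ReLU CNNs. In this bottleneck the filters are box filters up to signs, and the resolution is set by a balance between diffusion and precision. The same balance gives the second term of the representation cost, and ties it to the rate–distortion function of the task.

## A. Lower Bound on the Representation Cost

We use the following covering bound. There is an absolute constant $C$ such that, for all $r\ge0$ and $0<\vartheta\le1$, the unit ball of $\mathbb R^r$ is covered by at most $C(r+1)^3\vartheta^{-r}$ balls of radius $\vartheta$. For $r\ge9$ this follows from Rogers (1963). For smaller $r$ it follows from the volume bound $(3/\vartheta)^r$.

The next lemma iterates coverings of ellipsoids, in the spirit of Douady and Oesterlé (1980) and Dumer et al. (2004).

**Lemma A.1.** *Let $F=\phi_L\circ A_L\circ\dots\circ\phi_1\circ A_1$, where the $A_\ell$ are linear maps of norm at most 1 between Euclidean spaces and the $\phi_\ell$ are 1-Lipschitz. Suppose $A_\ell$ has $r_\ell$ singular values above $\vartheta_\ell\in(0,1]$. Then the image under $F$ of a ball of radius $\rho$ is covered by at most $\prod_\ell CL(r_\ell+1)^3\vartheta_\ell^{-r_\ell}$ balls of radius $e\rho\prod_\ell\vartheta_\ell$.*

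*Proof.* Consider one layer and drop the index. Let $V$ be the span of the top $r$ right singular vectors. For each $t\in\{1/L,2/L,\dots,1\}$, cover the ball of radius $t$ in $V$ by at most $C(r+1)^3\vartheta^{-r}$ balls of radius $\vartheta t$.

Given $|x|\le1$, write $x=x'+x''$ with $x'\in V$ and $x''\perp V$. Take the least such $t$ with $t\ge|x'|$, and a center $z\in V$ with $|x'-z|\le\vartheta t$. Since $AV\perp AV^\perp$,
$$|A(x-z)|^2\le\vartheta^2t^2+\vartheta^2|x''|^2\le\vartheta^2(1+1/L)^2 .$$
By translation and scaling, $\phi\circ A$ maps any ball of radius $\rho$ into at most $CL(r+1)^3\vartheta^{-r}$ balls of radius $(1+1/L)\vartheta\rho$. Iterate over the layers. ∎

**Proposition A.2.** *Let $D_{\min}\le D<D'$. There is a constant $C_0$, depending only on the task, $D$ and $D'$, with the following property. Let $\theta$, possibly with pooling, have risk at most $D$, and let $0<\tau\le\frac12$. Let $S$ be a finite union of cubes filling a fraction $\beta$ of the spectrum. Suppose that $J$ layers satisfy $|\hat m_\ell|^2(1-\psi)\le1-\tau$ outside $S$. If $\tau J\ge E(\theta)+C_0$, then $I(D')\le\beta\tau J$.*

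*Proof.* Put $\rho_0^2=1+\mathbb E|X(0)|^2$, and choose $C_0$ with $e\rho_0e^{-C_0/2}<\sqrt{D'}-\sqrt D$. If some $a_\ell$ is zero, the output is constant and $I(D')=0$. So assume all $a_\ell>0$.

*Passing to a torus.* Let $N=n^d$. Let $f^{(n)}$ apply the network to the periodic extension of an input on $Q_n$, and restrict the result to $Q_n$. Since all filters are summable, there is a summable $\gamma\ge0$ with
$$|f_\theta(x)(q)-f_\theta(x')(q)|\le\sum_p\gamma(p)\,|x(q+p)-x'(q+p)| .$$
For $q\in Q_n$, the $L^2$ distance between $f^{(n)}(X_{Q_n})(q)$ and $f_\theta(X)(q)$ is therefore at most $2\rho_0\sum_{p:\,q+p\notin Q_n}\gamma(p)$. The mean square of this bound over $q$ tends to 0. So the per-pixel risk of $f^{(n)}$ tends to $\mathcal L(\theta)$ as $n\to\infty$.

*Covering the outputs.* By homogeneity, $f^{(n)}=(\prod_\ell a_\ell)F$ with $F$ as in Lemma A.1. Here $A_\ell$ is the linear part of layer $\ell$ divided by $a_\ell$. Its singular values are those of the matrices $\hat m_\ell(\xi)\hat w_\ell(\xi)/a_\ell$ for $\xi\in\frac{2\pi}nQ_n$. By Lemma 2.1, their squares at a given $\xi$ sum to at most $|\hat m_\ell(\xi)|^2(1-\psi(\xi))\le1$.

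For the $J$ given layers take $\vartheta_\ell^2=1-\tau\ge\frac12$. At most one singular value per frequency exceeds $\vartheta_\ell$, and none does outside $S$. Hence $r_\ell\le(\beta+o(1))N$. For the other layers take $\vartheta_\ell=1$, so that $r_\ell=0$.

We have $\log(1/\vartheta_\ell)\le\tau$, and $L$ is fixed as $n\to\infty$. By Lemma A.1 and (1), the image under $f^{(n)}$ of the centered ball of radius $\rho_0\sqrt N$ is covered by $\exp((\beta\tau J+o(1))N)$ balls of radius
$$e\rho_0\sqrt N\,e^{(E(\theta)-\tau J)/2}\le e\rho_0e^{-C_0/2}\sqrt N .$$

*The code.* If $\|X_{Q_n}\|\le\rho_0\sqrt N$, output the center nearest to $f^{(n)}(X_{Q_n})$. Otherwise output 0. The second case has probability $o(1)$ by the ergodic theorem. It contributes $o(1)$ to the distortion, because the $|Y(p)|^2$ are uniformly integrable. By the triangle inequality, the distortion is at most $(\sqrt D+e\rho_0e^{-C_0/2})^2+o(1)$, which is below $D'$ for large $n$. The rate is at most $\beta\tau J+o(1)$. ∎

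**Proof of Theorem 3.2.** For $0<\tau\le\frac18$, take $J=L$ and $S=\{\psi<\tau\}$. Then
$$\beta=\Big(\frac{2\sqrt{8\tau}}{\pi k}\Big)^d\le\Big(\frac{2\sqrt\tau}k\Big)^d .$$
So $\tau L\ge E(\theta)+C_0$ implies $I(D')\le(2/k)^dL\tau^{1+d/2}$.

If $E(\theta)+C_0\le0$, letting $\tau\to0$ contradicts $I(D')>0$. If $0<E(\theta)+C_0\le L/8$, take $\tau=(E(\theta)+C_0)/L$ and rearrange. If $E(\theta)+C_0>L/8$, there is nothing to prove. ∎

**Proof of the lower bound in Theorem 3.1.** By continuity of $I$, choose $D'>D$ such that $4^{-d/(d+2)}(I(D')/I)^{2/(d+2)}>\frac14$. Apply Theorem 3.2, and use $E_*\to\infty$ and $E_*=o(L)$. ∎

## B. Upper Bound on the Representation Cost

We let $L\to\infty$ with everything else fixed. Constants in $O(\cdot)$ may depend on the task, $D$, $k$ and $d$. Put $s=\lceil s_*\rceil$. Let $\bar s=s$ if $d=1$, and $\bar s=s\log s$ if $d\ge2$. We construct a network with risk at most $D$ and
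$$E(\theta)\le C_dE_*+O(\bar s).\tag{2}$$
Since $E_*=Is_*^d$, the last term is $o(E_*)$ for $d\ge2$ and $O(E_*)$ for $d=1$. So (2) completes the proof of Theorem 3.1.

### B.1. Building Blocks

Define the **size** of a network as $\sum_\ell\log(e+\|w_\ell\|+|b_\ell|)$. For now, channels may skip the ReLU, and a bounded number of earlier fields may be carried along by identity filters. The identity $z=\sigma(z)-\sigma(-z)$ turns such a network into an ordinary one of the same depth. Both conventions add $O(1)$ per layer to the size.

We use a bounded number of steps of the following three kinds, where $H\ge1$.

**Pixelwise affine maps**, possibly followed by the ReLU, with $O(1)$ coefficients bounded by $H$. These have size at most $\log H+O(1)$.

**Tables.** A function $\varphi$ on $\{0,\dots,M-1\}$ with $O(1)$ outputs, each of magnitude $O(1)$, can be applied pixelwise in depth 2 and size at most $2\log M+O(1)$. Indeed, its piecewise linear interpolant, extended by constants, is $\varphi(0)+\sum_{j<M}c_j\sigma(z-j)$ with $c_j=O(1)$.

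**Long filters.** A map $z\mapsto\sum_{p\in B_r}\gamma(p)z(\cdot+p)$ with $r=O(s)$ and $|\gamma|\le H$ takes depth $O(s)$ and size at most $\log H+O(\bar s)$.

- For $d\ge2$, let layer $j\le r$ hold the shifts $z(\cdot+p)$, $p\in B_j$, in separate channels. Each is a shift by at most one pixel of a channel of the previous layer, so the layer has squared norm $|B_j|$. One more layer forms the linear combination.
- For $d=1$, keep only $z(\cdot+j)$, $z(\cdot-j)$ and the partial sum with coefficients $\gamma/H$. Multiply by $H$ at the end.

The depth of a step does not depend on its coefficients. We pack many symbols into the digits of one number, as in bit-extraction arguments (Bartlett et al., 1998).

### B.2. Quantizing the Input

Fix a block code $g$ of side $n$ with distortion $D_1<D$ and at most $q$ codewords, where $\log q\le2In^d$.

We may assume that $g$ depends only on a quantized field $\bar X$. Here $\bar X(p)\in\{0,\dots,a-1\}$ indexes the cell of $X(p)$ in a finite rectangular grid. The thresholds of the grid are chosen at points where the distribution functions of the coordinates of $X(0)$ have finite derivatives. Such points are dense, so these grids generate the Borel sets. Hence $g$ agrees with a code of this form outside an event of arbitrarily small probability, and the change in distortion is arbitrarily small.

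The value $\bar X(p)$ is a fixed linear combination of threshold indicators. Replace each indicator by a ramp of width $L^{-d-1}$, which takes size $O(\log L)$. The probability that some ramp differs from its indicator somewhere in $B_{kL}$ is $O(1/L)$. The output at the origin depends only on $B_{kL}$. It will be bounded by a constant, because the last step is a table. So the ramps change the risk by $o(1)$, and from now on we treat $\bar X$ as exact.

The field $\bar X$ has positive entropy rate. Suppose not, and fix $\delta>0$. By Markov's inequality, the patterns on $Q_{jn}$ of probability at least $e^{-\delta(jn)^d}$ have total probability tending to 1 as $j\to\infty$. Apply $g$ tile by tile on these patterns, and output 0 on the others. This code has rate at most $\delta+o(1)$ and distortion at most $D_1+o(1)$. Since $\delta$ is arbitrary, this contradicts $I>0$.

### B.3. Markers

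We use the following theorem of Ornstein and Weiss (2002). Consider a stationary ergodic field on $\mathbb Z^d$ with a finite alphabet. Let $R_r$ be the least $|p|_\infty$, $p\ne0$, such that the patterns on $Q_r$ and $p+Q_r$ agree. Then $r^{-d}\log(R_r^d)$ converges almost surely to the entropy rate.

Take $r=\lceil s^{1/(2d)}\rceil$. Let $W(p)<a^{r^d}$ be the integer whose base-$a$ digits list $\bar X$ on $p+Q_r$. Call $p$ *unique* if no other pixel within distance $3s$ has the same value of $W$. Since $\log s=o(r^d)$, the origin is unique with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ at least half of the pixels of $B_s$ are unique.

We select markers in $T$ rounds, as in Luby (1986). The constant $T$ is fixed in B.4. Given tables $\zeta_1,\dots,\zeta_T$ with values in $\{0,1\}$, put $c_i=\zeta_i\circ W$, $\mu_0=0$ and
$$\mu_i(p)=\mu_{i-1}(p)+\sigma\Big(c_i(p)-\sum_{y\in B_s\setminus\{0\}}c_i(p+y)-\sum_{y\in B_s}\mu_{i-1}(p+y)\Big).$$
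The field $\mu=\mu_T$ takes values in $\{0,1\}$. The pixels where it equals 1 are the **markers**. For every $\bar X$, distinct markers are more than $s$ apart. Computing $\mu$ takes depth $O(s)$ and size $O(\bar s)$.

To choose the tables, draw their entries independently, each equal to 1 with probability $1/|B_{2s}|$. Fix a realization of $\bar X$ for which at least half of $B_s$ is unique. In a given round, a unique $p\in B_s$ is the only pixel of $B_{2s}$ with $c_i=1$ with probability at least $1/(e|B_{2s}|)$. These events are disjoint, so one of them occurs with probability at least
$$\frac{|B_s|}{2e|B_{2s}|}\ge2^{-d-3}.$$
In that case either $p$ becomes a marker, or an earlier marker lies within distance $s$ of $p$. Either way $B_{2s}$ contains a marker. The rounds are independent, so some deterministic choice of tables satisfies
$$\mathbb P(B_{2s}\text{ contains no marker})\le(1-2^{-d-3})^T+o(1).\tag{3}$$

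### B.4. Messages

Let $Z(p)\in\{0,\dots,q-1\}$ be the index of the codeword that $g$ assigns to the block $p+Q_n$. It is computed from $\bar X$ by a fixed filter and a fixed table.

Fix an offset $o\in Q_n$. Let $z_0,z_1,\dots$ be the points of $o+n\mathbb Z^d$ whose blocks $z_i+Q_n$ meet $B_{2s}$. For large $L$ there are at most $(5s/n)^d$ of them. The **message** at $p$ is
$$j(p)=\sum_iq^iZ(p+z_i)\in\{0,\dots,M-1\},\qquad\log M\le2I(5s)^d\le C_dE_* .$$
It is computed by a long filter of size at most $\log M+O(\bar s)$.

The network will produce the following output at a pixel $x$. If $x+B_{2s}$ contains no marker, it outputs 0. Otherwise, let $p$ be the lexicographically first marker there. The network outputs the value that $g$ gives to $x$ in the block of the grid $p+o+n\mathbb Z^d$ that contains $x$. This value is determined by $j(p)$ and $p-x$.

The markers do not depend on $o$. As $o$ ranges over $Q_n$, the block used at the origin ranges over all $n^d$ blocks that contain the origin, wherever $p$ lies. By stationarity, the average of the risk over $o$ is at most
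$$D_1+\mathbb E\big[|Y(0)|^2\,;\ B_{2s}\text{ contains no marker}\big].$$
By (3), we can fix $T$ so that this is at most $(D_1+D)/2$ for all large $L$. Choose an offset that is no worse than the average. Including the error from the ramps, the risk is then at most $D$.

### B.5. Transport and Decoding

Apply Lemma 3.3 with $\epsilon=C_dk^2/s^2$, where $C_d$ is large enough that $u$ is supported in $B_{s/5}$. Then $\epsilon L\le C_dE_*$.

The map $\Phi(v)=\sigma((1+\epsilon)Pv-b)$ is monotone and $(1+\epsilon)$-Lipschitz in the sup norm. Since $b>0$, it satisfies $\Phi(hv)\le h\Phi(v)$ for $h\in[0,1]$. So for $t\le L$,
$$0\le\Phi^t(hu)\le hu,\qquad\|u-\Phi^t(hu)\|_\infty\le e^{\epsilon L}(1-h).\tag{4}$$

Let $L_e,L_d=O(s)$ be the depths of the encoder and the decoder below. They do not depend on the heights we are about to choose. Put
$$L'=L-L_e-L_d,\qquad\eta=\frac1{4s|B_s|},\qquad\Delta=\frac{\eta e^{-\epsilon L}}M .$$
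The function $h\mapsto\Phi^{L'}(hu)(0)$ is continuous. It equals 1 at $h=1$, and by (4) it is at most $1-M\Delta$ at $h=1-M\Delta$. So for each $0\le j<M$ there is $h_j\in[1-M\Delta,1]$ such that $u_j=\Phi^{L'}(h_ju)$ satisfies
$$u_j(0)=1-j\Delta,\qquad u-\eta\le u_j\le u .$$

**Encoder.** After the steps of B.2–B.4, a table computes $h_{j(p)}$. The expression $\sigma(h_{j(p)}+\mu(p)-1)$ keeps this value at markers and vanishes elsewhere. A long filter then produces the non-negative field
$$\sum_{p\text{ marker}}h_{j(p)}\,u(\cdot-p).$$

**Middle layers.** Apply $\Phi$ exactly $L'$ times. By (4), each bump stays inside its cube $p+B_{s/5}$. For large $L$ the cubes $p+B_{s/5+k}$ are disjoint, so $\Phi$ acts on each bump separately. The result is
$$v=\sum_{p\text{ marker}}u_{j(p)}(\cdot-p).$$

**Decoder.** First compute $c(x)=\sum_yu(y)v(x+y)$. The window $x+B_{s/5}$ meets at most one bump. At a marker,
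$$c(x)\ge\|u\|_2^2-\eta|B_s|=\|u\|_2^2-\frac1{4s}.$$
At any other pixel there is some $y\ne0$ with
$$c(x)\le\langle u,u(\cdot+y)\rangle=\|u\|_2^2-\tfrac12\|u-u(\cdot+y)\|_2^2\le\|u\|_2^2-\frac1{2s}.$$
The last step is Cauchy–Schwarz along $0,y,\dots,sy$, where $u$ falls from 1 to 0. A ramp of width $1/(4s)$ therefore recovers $\mu$ exactly. The messages at the markers are then given by
$$\mu j=\Delta^{-1}\sigma(\mu-v).$$

It remains to distribute the messages. Split $B_{2s}$ into $4^d$ boxes $K_0,K_1,\dots$ of diameter at most $s$. Any translate of one of these boxes contains at most one marker. Number the pixels of $B_{2s}$ by $\iota(y)\in\{1,\dots,|B_{2s}|\}$, and put $H=M(|B_{2s}|+1)$. The sum of two long filters gives the integer
$$G(x)=\sum_iH^i\sum_{y\in K_i}\big(M\iota(y)\,\mu(x+y)+(\mu j)(x+y)\big)<H^{4^d}.$$
Its base-$H$ digits give the relative position and the message of every marker in $x+B_{2s}$. A final table maps $G(x)$ to the output prescribed in B.4.

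Let $\Gamma_e$ and $\Gamma_d$ be the sizes of the encoder and the decoder. Adding up the steps,
$$\Gamma:=\Gamma_e+\Gamma_d\le C_d\log M+\epsilon L+O(\bar s)\le C_dE_*+O(\bar s).$$

### B.6. Rescaling

We now use the homogeneity of the ReLU to convert size into norm. For a layer of the encoder or the decoder, let $\varsigma_\ell=e+\|w_\ell\|+|b_\ell|$.

In the encoder, replace $(w_\ell,b_\ell)$ by $(w_\ell/\varsigma_\ell,\ b_\ell/(\varsigma_1\cdots\varsigma_\ell))$. Each layer now has squared norm at most 1, and the output is multiplied by $e^{-\Gamma_e}$.

In the decoder, add a channel that holds a positive constant $z_0$. Replace the affine map of each layer by the linear map
$$(z,z_0)\mapsto\varsigma_\ell^{-1}(w_\ell\circledast z+b_\ell z_0,\ z_0),$$
and drop the extra channel at the output. Each layer has squared norm at most 1. On the input $e^{\Gamma_d}(v,1)$, the new decoder returns what the old one returned on $v$.

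The middle layers supply the missing factor $e^\Gamma$. Put $J=\lceil\Gamma\rceil$, which is less than $L'$ for large $L$. The first $L'-J$ middle layers have filter $(1+\epsilon)P$ and bias $-be^{-\Gamma_e}$. The last of these also creates, through a bias, a channel equal to $e^{-\Gamma_e}$. Each of the remaining $J$ layers applies
$$(z,z_0)\mapsto e^{\Gamma/J}\big(\sigma((1+\epsilon)Pz-bPz_0),\ Pz_0\big),$$
which has squared norm at most $6e^2/\kappa\le45/\kappa$. The output of the middle layers is exactly $e^{\Gamma_d}(v,1)$.

The whole network has depth $L$, computes the same function as before, and satisfies
$$\kappa\|\theta\|^2\le L(1+\epsilon)^2+\kappa L\epsilon^2+45J+\kappa(L_e+L_d+1).$$
Since $\epsilon L\le C_dE_*$ and $\epsilon^2L=o(E_*)$, this proves (2). ∎

## C. Bottleneck Structure in Weights and Activations

As in Jacot (2023b) and Wen and Jacot (2024), we extract structure from near-equality in a lower bound on the norm. We track the variance of the signal where they track a Jacobian.

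**Proof of Theorem 4.1.** Let $V_0=\operatorname{Var}X(0)$, $V_\ell=\operatorname{Var}\tilde\alpha_\ell(X)(0)$ and $U_\ell=\operatorname{Var}\alpha_\ell(X)(0)$. Then $U_\ell\le V_\ell$, because $\sigma$ is 1-Lipschitz. Lemma 2.1 gives $V_\ell\le a_\ell^2U_{\ell-1}$. The triangle inequality gives $V_L\ge(\sqrt{D_{\max}}-\sqrt D)^2>0$.

So the ratios $\gamma_\ell=V_\ell/(a_\ell^2U_{\ell-1})$ are well defined, lie in $(0,1]$, and satisfy $\prod_\ell a_\ell^2\gamma_\ell\ge V_L/V_0$. Take logarithms and use $a^2-1-\log a^2\ge(a-1)^2$ to get
$$\sum_\ell\Big((a_\ell-1)^2+\log\frac1{\gamma_\ell}+\kappa|b_\ell|^2\Big)\le E'.\tag{5}$$

*Frequencies.* Let $\nu'$ be the normalized power spectrum of the centered field $\alpha_{\ell-1}(X)$. By Lemma 2.1, $\gamma_\ell\,d\nu_\ell\le(1-\psi)\,d\nu'$. So $\int(1-\psi)^{-1}d\nu_\ell\le1/\gamma_\ell$. Jensen's inequality gives
$$\int\psi\,d\nu_\ell\le\int\log\frac1{1-\psi}\,d\nu_\ell\le\log\frac1{\gamma_\ell}.$$
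Together with (5), this proves part 3.

*Weights.* Drop the index $\ell$ and put $\bar w=w/\|w\|$. For complex unit vectors $u,v$, define the unit-norm filter $z_{\xi,u,v}(p)=\kappa^{-1/2}e^{-ip\cdot\xi}uv^*$. Then
$$\|\bar w-z_{\xi,u,v}\|^2=2-\frac2a\operatorname{Re}\big(u^*\hat w(\xi)v\big).\tag{6}$$
Let $\xi$ maximize $\|\hat w(\xi)\|_{op}$, and write the maximum as $a\sqrt{1-\delta}$. Then $\psi(\xi)\le\delta$ by Lemma 2.1, and $\delta\le1-\gamma\le\log(1/\gamma)$. For top singular vectors $u,v$ of $\hat w(\xi)$, (6) gives $\|\bar w-z_{\xi,u,v}\|\le\sqrt{2\delta}$.

Let $\omega\in\pi\mathbb Z^d$ be nearest to $\xi$. Then
$$\|z_{\xi,u,v}-z_{\omega,u,v}\|\le\min\{2,dk\langle\xi\rangle\}\le2d\sqrt{8\delta},$$
so $\|\bar w-z_{\omega,u,v}\|\le8d\sqrt\delta$. The matrix $\hat w(\omega)$ is real. By (6), replacing $u,v$ by real top singular vectors of $\hat w(\omega)$ does not increase this distance. Since $\sqrt\kappa\,w=a\bar w$,
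$$\kappa\big\|w-\tfrac1\kappa\chi_\omega uv^T\big\|^2\le\big(|a-1|+8d\sqrt\delta\big)^2\le65d^2\big((a-1)^2+\delta\big).$$
Summing over the layers and using (5) proves part 1.

*Channels.* The part of $\bar w$ whose output is orthogonal to $u$ has norm at most $8d\sqrt\delta$. By Lemma 2.1, it contributes at most $64d^2\delta a_\ell^2U_{\ell-1}$ to $V_\ell$. Hence
$$\pi_\ell\le\min\Big\{1,\ 64d^2\,\frac{1-\gamma_\ell}{\gamma_\ell}\Big\}\le128d^2(1-\gamma_\ell).$$
Summing and using (5) proves part 2. ∎

**Proof of Corollary 4.2.** The objective equals $\mathcal L(\theta)+\lambda_0+\lambda_0E(\theta)/L$. Theorem 3.1 applies to every $D>D_{\min}$ close enough to $D_{\min}$. So the infimum of the objective is at most $D_{\min}+\lambda_0+o(1)$, and
$$\big(\mathcal L(\theta_L)-D_{\min}\big)+\lambda_0E(\theta_L)/L\le o(1).$$
The risk is at most the objective, so it is eventually bounded by a constant smaller than $D_{\max}$. Then (5) gives $E'\ge0$, that is, $E(\theta_L)\ge-O(1)$. Both terms on the left are therefore $o(1)$, and Theorem 4.1 applies with $E'=o(L)$. ∎

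## D. The Critical Stride

**Proof of Theorem 5.1.** Since $s\ge2k$, we have $\psi\ge k^2/(4s^2)$ outside $\mathcal B_s$.

*Part 1.* For large $L$ we have $E'\le2AE_*$. By Theorem 4.1(3),
$$\frac1L\sum_\ell\nu_\ell(\mathcal B_s^c)\le\frac{4s^2}{k^2L}\cdot2AE_*=8A(s/s_*)^2 .$$

*Part 2.* This is a determining-modes argument in the sense of Foias and Prodi (1967). Run the network on the zero input. In each chosen layer, replace the pre-activation $z$ by $\Pi_s\tilde\alpha_\ell(X)+(1-\Pi_s)z$.

Compare this run with the run on $X$. The mean squared difference starts at $\mathbb E|X(0)|^2$. By Lemma 2.1, it is multiplied by at most $a_\ell^2(1-k^2/(4s^2))$ in a chosen layer, and by at most $a_\ell^2$ in any other layer. By (1), the total factor is at most
$$\exp\Big(E(\theta)-\frac{k^2L}{8s^2}\Big)\le\exp\Big(AE_*-\frac{s_*^2}{8s^2}E_*\Big)\le e^{-AE_*}.$$

*Part 3.* Suppose there are $J>3AE_*$ such layers. Fix $D'>D$ with $I(D')>I/2$. Apply Proposition A.2 with $S=\mathcal B_s$, $\beta=s^{-d}$ and $\tau=3AE_*/(2J)<\frac12$. For large $L$ we have $\tau J\ge E(\theta)+C_0$. Therefore
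$$\frac I2<\frac{3AE_*}{2s^d}=\frac{3A}2\,I\Big(\frac{s_*}s\Big)^d\le\frac I2,$$
a contradiction. ∎

## E. Auxiliary Lemmas

**Proof of Lemma 2.1.** It suffices to treat one matrix entry. For a suitable phase $\phi$, we have $|\hat w(\xi)|=\sum_pw(p)\cos(p\cdot\xi-\phi)$. By Cauchy–Schwarz,
$$|\hat w(\xi)|^2\le\|w\|^2\sum_p\cos^2(p\cdot\xi-\phi)\le\frac{\kappa\|w\|^2}2\Big(1+\Big|\frac1\kappa\sum_pe^{2ip\cdot\xi}\Big|\Big).$$
The last average factors over the coordinates. With $t=\langle\xi\rangle\in[0,\pi/2]$, its modulus is at most $|F(t)|$, where
$$F(t)=\frac1{2k+1}\sum_{|j|\le k}\cos(2jt)=\frac{\sin((2k+1)t)}{(2k+1)\sin t}.$$
If $(2k+1)t\le\pi$, then $F(t)\ge0$. The bound $\cos x\le1-2x^2/\pi^2$ on $[-\pi,\pi]$ then gives $F(t)\le1-k^2t^2/4$. Otherwise, $\sin t\ge2t/\pi$ gives $|F(t)|\le\frac12$. In both cases $|F(t)|\le1-2\psi(\xi)$. ∎

**Lemma E.1.** *The function $I$ is finite, non-increasing and continuous on $(D_{\min},\infty)$.*

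*Proof.* By martingale convergence, $\mathbb E[Y(0)\mid X]$ is an $L^2$ limit of finite-valued functions of finitely many pixels. Apply such a function at the interior pixels of a large cube, and output 0 near its boundary. This shows finiteness. Monotonicity follows from the definition.

Any two codes can be tiled to a common side $n$. Using each on half of the tiles of $Q_{2n}$ averages their distortions, at no more than the average rate. So $I$ is midpoint convex. A finite, monotone, midpoint convex function on an open interval is continuous. ∎

**Proof of Lemma 3.3.** The bump is a discrete analogue of the compactly supported optimizer of Nash's inequality (Carlen and Loss, 1993). Step 2 adapts the non-degeneracy estimate for obstacle problems (Caffarelli, 1998). Assume $\epsilon\le1$, and put $\rho=k/\sqrt\epsilon\ge k$.

*Step 1: a periodic fixed point.* Work on a discrete torus whose side is very large in terms of $d,k,\epsilon$. Let $v$ maximize
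$$\mathcal F(v)=(1+\epsilon)\langle v,Pv\rangle-\|v\|_2^2$$
over $v\ge0$ with $\sum v=1$. The first-order conditions say that $(1+\epsilon)Pv-v\le b$ for some $b$, with equality where $v>0$. So $b=\mathcal F(v)$ and $v=\sigma((1+\epsilon)Pv-b)$.

To bound $b$ from below, let $m=\lceil3\sqrt d\,\rho\rceil$ and $\varphi(j)=\max\{m-|j|,0\}/m^2$. Then $\sum\varphi=1$, $\|\varphi\|_2^2\ge2/(3m)$ and $\|\varphi-\varphi(\cdot+j)\|_2^2\le2j^2/m^3$. For the one-dimensional box filter $P_1$, this gives
$$\langle\varphi,P_1\varphi\rangle\ge\|\varphi\|_2^2-\frac{k^2}{m^3}\ge\Big(1-\frac\epsilon{6d}\Big)\|\varphi\|_2^2 .$$
Testing $\mathcal F$ on $\varphi^{\otimes d}$ yields
$$b\ge\frac\epsilon2\Big(\frac2{3m}\Big)^d\ge c_1\epsilon\rho^{-d},$$
where $c_1>0$ depends only on $d$. From now on, view $v$ as a periodic function on $\mathbb Z^d$.

*Step 2: if $v(x)>0$, then some $y$ within distance $\sqrt{2d}\,\rho+k$ of $x$ has $v(y)>b/(2\epsilon)$.* Suppose not. Let $y$ maximize
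$$\phi(y)=v(y)-\frac b{4dk^2}|y-x|_2^2$$
over that cube. Since $\phi(y)\ge\phi(x)>0$, we have $v(y)>0$ and $|y-x|_2^2<2d\rho^2$. So $y+B_k$ lies in the cube, and $P\phi(y)\le\phi(y)$.

On the other hand, $Pv(y)-v(y)=b-\epsilon Pv(y)\ge b/2$, and $P$ increases $|\cdot-x|_2^2$ by at most $dk^2$. So $P\phi(y)-\phi(y)\ge b/4>0$, a contradiction.

*Step 3: each point of the support has a fixed amount of mass nearby.* Let $t=\lfloor1/\epsilon\rfloor$. Iterating $v\le(1+\epsilon)Pv$ gives $v\le eP^tv$.

The kernel of $P^t$ is a product of $d$ copies of a symmetric unimodal probability mass function $p_t$. Unimodality gives $p_t(j)\le1/|j|$. By the local central limit theorem, $p_t(0)\sim(2\pi tk(k+1)/3)^{-1/2}$, so $p_t\le1/\rho$ for small $\epsilon$. Hence, for any $A>0$, the kernel is at most $\rho^{-d}$ everywhere and at most $\rho^{-d}/A$ outside $B_{A\rho}$. Its support fits in one period, on which $v$ has mass 1. Therefore
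$$v(y)\le e\rho^{-d}\Big(\sum_{y+B_{A\rho}}v+\frac1A\Big).$$
Take $A=4e/c_1$ and the point $y$ from Step 2, for which $v(y)>c_1\rho^{-d}/2$. Then the sum is at least $1/A$. So every point of the support has mass at least $1/A$ within distance $A'\rho$, where $A'=A+\sqrt{2d}+1$.

*Step 4: one component.* Join two points of the support when their distance is at most $k$. Let $S$ be a connected component and let $x\in S$. Suppose $S$ has a point at distance at least $3\lceil A\rceil A'\rho$ from $x$. Then for each $0\le i\le\lceil A\rceil$ it has a point at a distance in $[3iA'\rho,(3i+1)A'\rho)$ from $x$.

The cubes of radius $A'\rho$ around these points are disjoint and fit in one period. By Step 3 their total mass exceeds 1, which is impossible. So $S$ has diameter at most $C_d\rho$.

The function $v\mathbf 1_S$ satisfies the same fixed-point equation as $v$. On $S$, we have $P(v\mathbf 1_S)=Pv$. A pixel outside $S$ at which $P(v\mathbf 1_S)>0$ is not in the support of $v$, so $(1+\epsilon)Pv\le b$ there. At all other pixels both sides vanish, because $b>0$.

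Finally, translate a maximum point of $v\mathbf 1_S$ to the origin, and divide both the function and $b$ by the maximum value. This gives $u$. At the origin, $1=(1+\epsilon)Pu(0)-b\le1+\epsilon-b$, so $b\le\epsilon$. ∎
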